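# On the Constant Sums of Identically Distributed Random Variables

Claude

*Autonomous unpublished manuscript*

**Summary:** For a distribution $P$ let $K_n(P)$ be the set of constants which are the sum of $n$ random variables, each distributed according to $P$. These sets are compact, and they obey an addition rule and an exchange rule. We prove a converse: every sequence of compact subsets of $R^d$ obeying both rules belongs to a distribution on $R^{d+1}$, and to a distribution on $R^d$ if all the sets are finite. For a single $n\ge3$, every compact subset of $R^d$ equals $K_n(P)$ for some absolutely continuous $P$ on $R^d$. Every additive semigroup of integers $\ge 2$ equals $\{n \mid K_n(P)\ne\emptyset\}$ for some finitely supported $P$ on the integers.

## 1. Introduction

Gaffke and Rüschendorf [1], Section 3, ask when random variables with prescribed distributions can have a constant sum. Their Theorem 5 is a dual criterion for one number of summands and one constant. In their Example 3 they treat the uniform distribution for two and three summands and reach all larger numbers by putting these solutions together. We determine how far this way of obtaining new solutions from known ones can be carried.

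For a probability measure $P$ on $R^d$ and $n\ge1$ define
$$K_n(P):=\{c\in R^d\mid X_1+\dots+X_n=c\ \text{ a.s. for some }X_1,\dots,X_n\text{ with distribution }P\}.$$
If $K_n(P)\neq\emptyset$, then $P$ is called $n$-completely mixable (Wang, Wang [7]), and the points of $K_n(P)/n$ are called centers. If $P$ has a mean, this is the only possible center, and the question is which $n$ occur. A theorem of Lam and Leung [2] answers it for the uniform distribution on the $N$-th roots of unity: one gets the semigroup generated by the prime factors of $N$.

Without a mean, the expectation of a sum of three variables is not determined by their distributions (Simons [5]). Answering a question of Wang [8], Puccetti, Rigo, Wang and Wang [4] showed that even the center need not be unique. For $d=1$ they proved that $K_n(P)$ is compact, that it is finite for discrete $P$, and that it is the interval $|c|\le n\log(n-1)/\pi$ for the standard Cauchy distribution and $n\ge2$. They also ask which points between the extreme centers are centers.

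In section two we show that the sets $K_n=K_n(P)$, with the convention $K_0:=\{0\}$, satisfy
$$K_m+K_n\subset K_{m+n},\tag{1}$$
$$K_{n_1}+\dots+K_{n_m}-K_m\subset K_{n_1+\dots+n_m-m}\tag{2}$$
for all positive integers $m,n,n_1,\dots,n_m$. A sum of sets is empty if one of its terms is. The *addition rule* (1) is the step used in [1]. We have not found the *exchange rule* (2) in the literature on mixability. It shows, for instance, that if three copies of a variable can sum to 0 and also to 1, then six copies can sum to $-1$ and also to 3.

In section three we construct integer valued labels which can cancel only when the two rules force them to.

In section four we deduce that there are no further restrictions valid in every dimension. Compact sets $K_n\subset R^d$ satisfying (1) and (2) are realized, for all $n$ simultaneously, by one distribution on $R^{d+1}$. If the sets are finite, the additional coordinate is not needed. This yields a sharp lower bound for the constant sums of a distribution with two centers. We then realize arbitrary compact sets for one $n\ge3$, and arbitrary semigroups of numbers of summands.

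## 2. Two Rules for Constant Sums

**Theorem 1:** *For every probability measure $P$ on $R^d$ the sets $K_n(P)$ are compact and satisfy* (1) *and* (2).

Proof: The measures with $n$ marginals $P$ form a weakly compact set, the distribution of the sum depends continuously on the measure, and the one point measures form a closed set. This gives compactness (cf. [4], Prop. 3.1). For (1) take two independent solutions.

For (2) let $Y_1,\dots,Y_m$ have distribution $P$ and sum $c$, and let $c_i\in K_{n_i}(P)$. By means of conditional distributions, attach to each $Y_i$ a further $n_i-1$ variables with distribution $P$ whose sum is $c_i-Y_i$. Now discard $Y_1,\dots,Y_m$. The remaining $\sum n_i-m$ variables have sum $\sum c_i-c$. ∎

Gluing measures along a common marginal is classical (cf. Vorob'ev [6]). A similar subtraction is used for vanishing sums of roots of unity by Poonen and Rubinstein [3].

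**Remark 1:** Let $K_n$ be any compact sets satisfying (1) and (2). If $a\in K_1$, then (2) with $m=1$ gives $K_n-a\subset K_{n-1}$. Hence $K_n=\{na\}$, which is the case of a one point measure.

If $a,b\in K_2$, then $2a-b\in K_2$. Choosing $a,b$ at maximal distance shows that $K_2$ has at most one point. Replacing every $K_n$ by $K_n-nx$ preserves both rules and corresponds to a translation of $P$. In the converse problem we may therefore assume
$$K_1=\emptyset,\qquad K_2\subset\{0\}.\tag{3}$$

**Example 1:** a) This example follows the construction in [4]. Let $G=2^j$ with probability $2^{-j-1}$, $j\ge0$. The mixture of $1$ and $2G$ with equal weights is distributed like $G$. So the triples $(G,G,-2G)$ and $(1,2G,-2G)$, each put in random order, have the same marginals. Their sums are 0 and 1. The difference $Y$ of two independent variables with this marginal distribution is symmetric and integer valued, and three copies of $Y$ can sum to 0 and also to 1.

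b) Put $(1,1,-2)$ in random order and multiply it by a random sign. The first component $U$ is symmetric and never zero. By (1), any number $n\ge2$ of copies of $U$ can sum to zero.

## 3. Construction of Labels

A *zero sum coupling* of distributions $\lambda_1,\dots,\lambda_m$ is a joint distribution with these marginals under which the sum vanishes.

Let $T$ be a finite set of letters and $\mathfrak E$ a nonempty finite set of words $w=(w_1,\dots,w_m)$ over $T$, of lengths $m\ge2$. We assume:
$$\text{each letter occurs at most once in all words of length 2 taken together.}\tag{4}$$
A *forest* is a finite family of copies of words from $\mathfrak E$, each with a sign, together with links between their places, such that:

- Every place of a negative copy is linked to a place of a positive copy carrying the same letter. There are no other links, and no place is linked twice.
- The multigraph formed by the copies and the links has no cycle.
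- No link joins two copies of length 2.

Places without a link are *free*. A word is *derivable* if it lists, in some order, the letters at the free places of a forest. Concatenations of derivable words are derivable.

**Lemma 2:** *Assume* (4) *and let $n\ge1$. There are finitely supported distributions $\lambda_t$, $t\in T$, on some $\mathbb Z^s$ such that:*

(i) *For every $w\in\mathfrak E$, the distributions $\lambda_{w_1},\dots,\lambda_{w_m}$ have a zero sum coupling.*

(ii) *If $1\le k\le n$, $l_i\in\operatorname{supp}\lambda_{t_i}$ and $l_1+\dots+l_k=0$, then $(t_i)_{i\in I}$ is derivable for some nonempty $I\subset\{1,\dots,k\}$.*

Proof: It suffices to obtain (ii) when $t_1$ is a prescribed letter $\tau$. Afterwards we take the product of the distributions belonging to the different $\tau$.

*Step 1: A tree.* Put $h:=2n^2$. Start with a vertex $o$ of depth 0 and letter $\tau$. Consider in turn each vertex $v$ of depth less than $nh$, and each pair $(w,p)$ such that $w\in\mathfrak E$ and $w_p$ is the letter of $v$, except the pair at which $v$ was created. Attach to $v$ a *block*, that is, a tuple of vertices with letters $w$ which has $v$ at place $p$ and new vertices, one level deeper, at the other places.

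The incidence graph of vertices and blocks is a finite tree. A vertex of depth less than $nh$ with letter $w_p$ occupies place $p$ in exactly one block with word $w$. By (4), no vertex lies in two blocks of length 2.

*Step 2: Functions with block sums zero.* Let $V_j$ be the set of vertices of depth at most $jh$. Let $W_j$ be the quotient of $\mathbb Z^{V_j}$ by the subgroup generated by the vertex sums of the blocks contained in $V_j$. It is free abelian, because each relation eliminates one new vertex of its block.

Enumerate the pairs $a=(j,i)$, $0\le j<n$, $1\le i\le n$, by numbers $\sigma(a)=0,\dots,n^2-1$. For $a=(j,i)$ we define a function $f_a$ on the vertices, with values in a separate copy $W_a$ of $W_j$.

For $v\in V_j$ let $f_a(v)$ be the class of $v$. In a block attached to a vertex $v$ of depth $r\ge jh$, give one new vertex the value $-f_a(v)$ and the other new vertices the value 0. The chosen vertex is the last new one if $r\equiv2\sigma(a)$ or $2\sigma(a)+1 \pmod h$, and the first new one otherwise. Then $f_a$ sums to zero on every block. Moreover,
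$$\text{if }v\text{ has depth}\ge(j+1)h,\text{ then }f_a(v)\ne0\text{ for at most one }a=(j',i)\text{ with }j'\le j.\tag{5}$$
Indeed, $f_a(v)\ne0$ requires the path from $o$ to $v$ to follow the choices of $a$ between the depths $jh$ and $(j+1)h$. There are two consecutive levels at which $a$ chooses the last vertex and every other index chooses the first. At least one of the two blocks concerned has length $\ge3$, and there the choices differ.

Put $W:=\bigoplus_aW_a$ and $f:=\sum_af_a$. Let $A\subset W$ consist of 0 and all $\pm f_a(v)$. Each element of $A$ has at most one nonzero component.

*Step 3: Measures with consistent marginals.* For each length $m$ occurring in $\mathfrak E$ take the counting measure on the tuples in $A^m$ with sum zero. Its marginals coincide and are symmetric. For $x\in A\setminus\{0\}$, the counting measure on the rearrangements of $(x,-x,0,\dots,0)$ has marginals
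$$(m-1)(\delta_x+\delta_{-x})+(m-1)(m-2)\delta_0 .$$
By adding nonnegative rational multiples of these measures, and then of $\delta_{(0,\dots,0)}$, we make the marginal independent of $m$. After multiplication by a large integer we have integer valued measures $\rho_m$ on the zero sum tuples of $A^m$ with a common marginal $\nu$. The mass of each such tuple is as large as we please.

For a vertex or a block $u$ put
$$\Delta(u):=\delta_{f(u)}-\delta_0-\sum_a\big(\delta_{f_a(u)}-\delta_0\big),$$
where the functions act on a block place by place. For a letter $t$ and a word $w\in\mathfrak E$ of length $m$ define
$$\nu_t:=\nu+\sum_{v\text{ with letter }t}\Delta(v),\qquad \rho_w:=\rho_m+\sum_{u\text{ with word }w}\Delta(u).$$
If the multiplier was large enough, these are nonnegative integer valued measures with the same total mass $M$, and
$$\operatorname{supp}\nu_t=A\cup\{f(v)\mid v\text{ has letter }t\}.$$
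The measure $\rho_w$ is carried by tuples with sum zero. By (5), $\Delta(v)=0$ at depth $nh$. Together with Step 1 this shows that the $p$-th marginal of $\rho_w$ is $\nu_{w_p}$.

List the $M$ points of $\nu_t$, with multiplicities, in uniformly random order. Let $\lambda_t$ be the distribution of this list on $W^M$. Listing the $M$ tuples of $\rho_w$ in random order proves (i).

*Step 4: Proof of* (ii). Let $t_1=\tau$. Some entry of $l_1$ equals $f(o)$. Reading the same entry of every $l_i$, we get points $z_i\in\operatorname{supp}\nu_{t_i}$ with $z_1=f(o)$ and $\sum z_i=0$. Put $v_1:=o$. For each $i\ge2$ with $z_i\notin A$ choose a vertex $v_i$ with letter $t_i$ and $f(v_i)=z_i$.

One of the $n$ sets $V_{j+1}\setminus V_j$, $0\le j<n$, contains no $v_i$. Fix this $j$, and let $I$ be the set of those $i$ for which $v_i$ is defined and lies in $V_j$. Then $1\in I$.

By (5), each $z_i$ with $i\notin I$ is nonzero in at most one of the components $(j,1),\dots,(j,n)$. There are at most $n-1$ such $i$, so all these $z_i$ vanish in one of the components. In that component the equation $\sum z_i=0$ says that
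$$\sum_{i\in I}v_i=\sum_u y_u\sum_{v\in u}v\quad\text{in }\mathbb Z^{V_j}$$
for some integers $y_u$ indexed by the blocks.

Take $|y_u|$ copies of the word of $u$, with the sign of $y_u$. At each vertex the positive places are at least as numerous as the negative ones, so we can link the negative places to distinct positive places at the same vertex. The free places then carry the letters $t_i$, $i\in I$.

Linked copies have opposite signs and therefore come from different blocks. In particular they do not both have length 2. Two links of the same copy lie at different vertices. A cycle would thus give a closed walk without backtracking in the incidence tree, which is impossible. Hence we have a forest. ∎

**Lemma 3:** *In Lemma 2 one can choose $\lambda_t$ on $\mathbb Z$ and obtain $I=\{1,\dots,k\}$ in* (ii).

Proof: We first allow values in some $\mathbb Z^s$ and use induction on $n$, starting with $\lambda_t=\delta_0$ for $n=0$. Given the distributions for $n-1$, put
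$$T':=\{(t,l)\mid l\in\operatorname{supp}\lambda_t\}.$$
Let $\mathfrak E'$ consist of the words $((w_1,l_1),\dots,(w_m,l_m))$ over $T'$ with $w\in\mathfrak E$ and $\sum l_i=0$. This system satisfies (4), so Lemma 2 gives distributions $\lambda'_{(t,l)}$ for the number $n$.

The new distribution for $t$ is that of $(l,l')$, where $l$ is drawn from $\lambda_t$ and then $l'$ from $\lambda'_{(t,l)}$. Coupling in these two stages gives (i).

Suppose that $k\le n$ new support points $(l_i,l_i')$ sum to zero. For some nonempty $I$ the word $((t_i,l_i))_{i\in I}$ is derivable from $\mathfrak E'$. Then $(t_i)_{i\in I}$ is derivable from $\mathfrak E$. Also $\sum_{i\in I}l_i=0$, since every copy in the forest has $l$-sum zero and linked places cancel. So the remaining $l_i$, of which there are at most $n-1$, also sum to zero. Their letters form an empty or derivable word by the induction hypothesis. Hence the whole word is derivable.

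Finally apply a homomorphism $\mathbb Z^s\to\mathbb Z$ which vanishes at none of the finitely many nonzero sums of at most $n$ support points. ∎

We now take small subsets of $R^d$ as letters.

**Proposition 4:** *Let $n\ge2$ and $r,\eta>0$. Let $K_1,\dots,K_n\subset R^d$ be compact sets which satisfy* (3)*, and which satisfy* (1) *and* (2) *whenever all indices are at most $n$. Then there are finitely supported distributions $\lambda_x$ on $\mathbb Z$, $x\in R^d\setminus\{0\}$, depending only on the cell of $x$ in a finite Borel partition, such that:*

(i) *If $m>n$, or if $m\le n$ and $x_1+\dots+x_m\in K_m$, then $\lambda_{x_1},\dots,\lambda_{x_m}$ have a zero sum coupling. In particular every $\lambda_x$ has mean zero.*

(ii) *If $1\le k\le n$, $|x_i|\le r$, $l_i\in\operatorname{supp}\lambda_{x_i}$ and $l_1+\dots+l_k=0$, then $K_k$ contains a point within distance $\eta$ of $x_1+\dots+x_k$.*

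Proof: We may assume $\eta\le1$. Let $\kappa\ge0$ bound the norms of the points of $K_1,\dots,K_n$, and put
$$r':=n(r+1)+3n(\kappa+1).$$
Choose a finite Borel partition $T$ of $R^d\setminus\{0\}$ with two properties: for each cell $t$ the set $-t$ is a different cell, and each cell meeting the ball $|x|\le r'$ has diameter at most $\eta/(4n)$. Let $\mathfrak E$ consist of

- one word $(t,-t)$ for each pair of opposite cells, if $K_2=\{0\}$;
- for $3\le m\le n$, the words of cells of all tuples of $m$ nonzero points with sum in $K_m$;
- all words of lengths $n+1,\dots,2n+1$.

Condition (4) holds. We take the distributions of Lemma 3 and put $\lambda_x:=\lambda_t$ for $x\in t$. Every word longer than $n$ splits into words of the third kind, so (i) follows. The couplings can be chosen to depend only on the cells.

In the situation of (ii), the cells of $x_1,\dots,x_k$ are the letters at the free places of a forest. Regard these places as $k$ leaves. Each copy is then a node whose degree is its length. Consequently all lengths are at most $k$, and fewer than $k$ copies have length $\ge3$. Suppressing the nodes of degree 2 leaves fewer than $2k$ edges, each of which contained at most one such node. So there are fewer than $3k$ copies and fewer than $3k$ links.

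For every copy $u$, of length $m$ say, choose representatives of its cells whose sum $c_u$ lies in $K_m$. Put $c:=\sum_u\pm c_u$, with the signs of the copies.

We first show $c\in K_k$. Begin with the positive copies as separate groups, and insert the negative copies one at a time. As there is no cycle, a negative copy of length $m$ joins $m$ different groups. Suppose that these have $n_1,\dots,n_m$ places not yet linked and signed sums in $K_{n_1},\dots,K_{n_m}$. The united group has $\sum n_i-m$ such places, and by (2) its signed sum lies in $K_{\sum n_i-m}$. Since $m\ge2$ and $n_i\ge2$, we have $\sum n_i-m\ge\max n_i$, so no index in this process exceeds $k$. At the end we unite all groups by (1).

Next we show that all linked cells are small. Choose a root copy in each component. For any other copy $u$, let $y_u$ be its representative at the place linked towards the root. Let $k_u$ and $N_u$ count the free places and the copies in the subtree starting at $u$. Then
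$$|y_u|+1\le k_u(r+1)+N_u(\kappa+1)\le r'.$$
This follows by induction towards the root. Indeed, $y_u$ is $c_u$ minus the other representatives of $u$. A representative at a free place has norm at most $r+1$. A representative linked to a child $u'$ lies in the cell of $y_{u'}$, which is small by the induction hypothesis, so its norm is at most $|y_{u'}|+1$.

Thus the two representatives at any link differ by at most $\eta/(4n)$. The same holds for $x_i$ and the representative at its free place. Hence $|c-\sum x_i|\le(3k+k)\eta/(4n)\le\eta$. ∎

## 4. Distributions with Prescribed Constant Sums

We start from a distribution which has all the required constant sums. The labels will remove the unwanted ones.

**Lemma 5:** *Let $K_n\subset R^d$, $n\ge3$, be compact. There is a symmetric distribution $P_0$ with $P_0\{0\}=0$ and $K_n\subset K_n(P_0)$ for all $n\ge3$. If all $K_n$ are finite, $P_0$ can be chosen discrete.*

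Proof: For each $N\ge4$ there is a symmetric $Q_N$ without an atom at 0 such that
$$C_N:=\{0\}\cup K_3\cup\dots\cup K_N\subset K_3(Q_N).$$
In general, take independent Cauchy coordinates of large scale and use the result of [4] quoted in the introduction. If $C_N$ is finite, take instead the distribution of $\sum_{c\in C_N}Y_c\,c+U\theta$. Here the $Y_c$ are copies of $Y$, and $Y$, $U$ are as in Example 1. All these variables are independent, and $\theta\in R^d$ is such that $\pm\theta,\pm2\theta$ are not atoms of the first sum.

By (1), $0\in K_m(Q_N)$ for all $m\ge2$. By (2) with $m=2$, $C_N\subset K_4(Q_N)$.

Let $P_0$ be the mixture of the $Q_N$ in which the indices $N\ge n$ have total weight $4/n$, $n\ge4$. A constant sum common to all components of a mixture is a constant sum of the mixture. This settles $n=3,4$.

For $n\ge5$ write $P_0=\frac3nP'+\frac{n-3}nP''$, where $P'$ is a mixture of the $Q_N$ with $N\ge n$ and $P''$ is some mixture of the $Q_N$. Given $c\in K_n$, take three variables with distribution $P'$ and sum $c$, and $n-3$ variables with distribution $P''$ and sum 0. Put all of them in random order. ∎

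**Theorem 6:** *Let $K_n\subset R^d$, $n\ge1$, be compact sets, possibly empty.*

a) *There is a probability measure $P$ on $R^{d+1}$ with $K_n(P)=K_n\times\{0\}$ for all $n$ if and only if* (1) *and* (2) *hold.*

b) *If all $K_n$ are finite, there is a probability measure $P$ on $R^d$ with $K_n(P)=K_n$ for all $n$ if and only if* (1) *and* (2) *hold.*

Proof: Necessity is Theorem 1. For sufficiency we may assume (3). Let $X$ have the distribution $P_0$ of Lemma 5, discrete in case b). By symmetry also $K_2\subset K_2(P_0)$.

For $j\ge2$ apply Proposition 4 with $n=r=j$ and $\eta=1/j$ to obtain distributions $\lambda^{(j)}_x$, all carried by some interval $[-b_j,b_j]$. Given $X$, let $L_2,L_3,\dots$ be independent with distributions $\lambda_X^{(j)}$. Then $EL_j=0$.

In case a) identify $R^d$ with $R^d\times\{0\}$ and let $e$ be the last unit vector of $R^{d+1}$. In case b) let $e$ be the first unit vector of $R^d$. In both cases $\xi:=\langle X,e\rangle$ is discrete. Let $A_2\subset A_3\subset\dots$ be finite sets exhausting its atoms.

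Choose $\varepsilon_j>0$ recursively, outside the rational span of these atoms and of the earlier $\varepsilon_s$. Only finitely many numbers are sums of at most $j$ terms of the form
$$x+\sum_{s\le j}\varepsilon_sl_s,\qquad x\in A_j,\quad l_s\in\mathbb Z,\quad |l_s|\le b_s .$$
Let $\gamma_j>0$ be a lower bound for the distances between distinct such numbers. By taking each $\varepsilon_s$ small enough we ensure
$$j\sum_{s>j}\varepsilon_sb_s<\gamma_j/2\quad\text{for all }j.\tag{6}$$
Let $P$ be the distribution of
$$Z:=X+\Big(\sum_{j\ge2}\varepsilon_jL_j\Big)e .$$

Let $c\in K_k$, and take copies $X_1,\dots,X_k$ of $X$ with sum $c$. Given these, use independently for each $j$ the zero sum coupling of Proposition 4 (i). We obtain $k$ copies of $Z$ with sum $c$.

Conversely let $Z_1,\dots,Z_k$ have distribution $P$ and sum $c$. By means of conditional distributions, represent each $Z_i$ through a copy $(X_i,L_{2,i},L_{3,i},\dots)$ of $(X,L_2,L_3,\dots)$. Put $\xi_i:=\langle X_i,e\rangle$ and $S_s:=\sum_iL_{s,i}$.

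For $j\ge k$ let $B_j$ be the event that all $\xi_i$ lie in $A_j$. By (6), the number $\sum_i\xi_i+\sum_{s\le j}\varepsilon_sS_s$ has distance less than $\gamma_j/2$ from $\langle c,e\rangle$. It is therefore constant on $B_j$. By the rational independence of the $\varepsilon_s$, each $S_s$ with $s\le j$ is constant on $B_j$. The $B_j$ increase to an event of probability one. So every $S_s$ is a.s. constant and equals its mean, which is zero.

It follows that $\sum X_i=c$ a.s. Fix an outcome for which all these equations hold and all labels lie in the supports of their conditional distributions. For large $j$ we have $|X_i|\le j$ for all $i$, and Proposition 4 (ii) gives a point of $K_k$ within $1/j$ of $c$. Since $K_k$ is closed, $c\in K_k$. ∎

As a first application we find exactly what two centers force.

**Corollary 7:** *Let $m\ge3$ and let $a\ne b$ be real numbers. For $j\ge1$ put $q_j:=\lfloor (j-1)/(m-2)\rfloor$ and*
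$$D_j:=\{ja+i(b-a)\mid i\in\mathbb Z,\ -q_j\le i\le j+q_j\}.$$
*If $a,b\in K_m(P)$, then $D_j\subset K_{mj}(P)$ for all $j$. There is a distribution $P$ on $R^1$ with $K_{mj}(P)=D_j$ for all $j$ and $K_n(P)=\emptyset$ for all $n$ not divisible by $m$.*

Proof: Start with one solution of length $m$ and apply (2) $q_j$ times, each time adding $m-1$ solutions of length $m$ and subtracting one. Then use (1) to reach the length $mj$. In total $j+q_j$ solutions are added and $q_j$ are subtracted, and each may have sum $a$ or $b$. This gives all points of $D_j$.

For the second assertion we check the conditions of Theorem 6 b). Rule (1) follows from $q_j+q_{j'}\le q_{j+j'}$. Rule (2) requires
$$D_{j_1}+\dots+D_{j_{mj}}-D_j\subset D_J,\qquad J:=\sum_s j_s-j.$$
At both ends of the range of $i$ this amounts to $j+q_j+\sum_s q_{j_s}\le q_J$. The latter holds because
$$(m-2)\Big(j+q_j+\sum_sq_{j_s}\Big)\le(m-2)j+(j-1)+\sum_s(j_s-1)=J-1 .\qquad∎$$

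**Example 2:** For $m=3$, $a=0$, $b=1$ we obtain a distribution on $R^1$ for which the constant sums of $3j$ copies are exactly the integers $1-j,\dots,2j-1$. Its center is not unique, but all its centers, for all $n$, lie in $(-\frac13,\frac23)$. So the unbounded growth of the set of centers found in [4] for the Cauchy distribution is not a consequence of nonuniqueness.

For a single $n\ge3$, compactness is the only restriction, and no additional coordinate is needed.

**Theorem 8:** *Let $n\ge3$ and let $K\subset R^d$ be compact. Then $K=K_n(P)$ for some absolutely continuous probability measure $P$ on $R^d$.*

Proof: Let $X$ have independent Cauchy coordinates, with a scale so large that every point of $K$ is a constant sum of $n$ copies of $X$. Let $J$ be independent of $X$ with $\Pr(J>j)=(3n+1)^{-j}$, $j\ge0$. Put $p_j:=\Pr(J=j)$, so that $n\Pr(J>j)=p_j/3$. Choose $r_j>0$ with $n\Pr(|X|>r_j)\le p_j/3$.

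The sets $K_1=\dots=K_{n-1}=\emptyset$, $K_n=K$ satisfy the assumptions of Proposition 4, since $n(n-1)>n$. With $r=r_j$ and $\eta=1/j$ we get distributions $\lambda_x^{(j)}$, carried by $[-b_j,b_j]$ say. Choose recursively
$$M_j>j+nr_j+n\sum_{s<j}M_sb_s .$$
Given $X$ and $J$, draw $L$ from $\lambda^{(J)}_X$. Let $P$ be the distribution of $X+M_JLe$, where $e$ is a unit vector. It is absolutely continuous, because the shift takes countably many values. Using a common $J$ for all summands and Proposition 4 (i), we get $K\subset K_n(P)$.

Let $c\in K_n(P)$, and represent the summands through copies $(X_i,J_i,L_i)$ of $(X,J,L)$. Let $j>|c|$. With probability at least $p_j/3$ we have $J_1=j$, and $J_i\le j$, $|X_i|\le r_j$ for all $i$. On this event
$$M_j\Big|\sum_{i:\,J_i=j}L_i\Big|\le|c|+nr_j+n\sum_{s<j}M_sb_s<M_j ,$$
so the integer $\sum_{J_i=j}L_i$ vanishes. Since $K_k=\emptyset$ for $1\le k<n$, Proposition 4 (ii) shows that all $J_i$ equal $j$. It shows also that $c=\sum X_i$ lies within $1/j$ of a point of $K$. Letting $j\to\infty$ gives $c\in K$. ∎

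For instance, there is a density on the line for which the constant values of $X_1+X_2+X_3$ form exactly the Cantor set.

We finally return to distributions with a mean, the setting of [1]. There the combination of solutions used in [1], Example 3, cannot be improved, even for bounded variables.

**Corollary 9:** *Let $S\subset\{2,3,\dots\}$ be closed under addition. There is a finitely supported distribution $P$ on $\mathbb Z$ with $\{k\ge1\mid K_k(P)\ne\emptyset\}=S$. If $S$ contains all large integers, there is also such a distribution on $R^1$ with an infinitely differentiable density of compact support.*

Proof: For $S=\emptyset$ take a distribution on $\{0,1\}$ with irrational mean. Otherwise let $g$ be the greatest common divisor of $S$, and choose $n\ge2$ such that $S$ contains all multiples of $g$ above $n$.

Put $K_k:=\{0\}$ for $k\in S$ and $K_k:=\emptyset$ for the other $k\ge1$. Clearly (1) and (3) hold. If $m,n_1,\dots,n_m\in S$, then by the pigeonhole principle some nonempty subsum of the $n_i$ is a multiple of $m$. Hence the positive number $\sum n_i-m$ lies in $S$, which is (2).

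Apply Proposition 4 with $d=1$, $r=2$, $\eta=1$, and draw $L$ from $\lambda_U$, with $U$ as in Example 1 b). Then $EL=0$, and $k$ copies of $L$ can sum to zero if and only if $k\in S$ or $k>n$.

Let $B$ be independent of $L$, with values 0 and 1 and mean $1/g$, and let $P$ be the distribution of $(n+1)L+B$. For $k\in S$ both parts admit constant sums. Conversely, a constant sum of $k$ copies is an integer and equals $k/g$, so $g$ divides $k$. For $k>n$ this gives $k\in S$. For $k\le n$ we have $|\sum B_i-k/g|\le n$, which forces $\sum L_i=0$, and again $k\in S$.

If $g=1$, take instead $L+V$, where $V$ is independent of $L$ and has a smooth symmetric unimodal density with support in $(-1/n,1/n)$. This density is a mixture of centered uniform densities. By [1], Example 3, any number $k\ge2$ of copies of $V$ can therefore sum to zero. For $k\le n$ we have $|\sum V_i|<1$, so a constant sum, necessarily zero, again forces $\sum L_i=0$. ∎

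**Remark 2:** We do not know whether the additional coordinate in Theorem 6 a) can always be dispensed with when some $K_n$ is infinite. Theorem 6 b) does not assert that $P$ is discrete.

## Zusammenfassung

Die Mengen der Konstanten, die als Summe von $n$ Zufallsvariablen mit derselben Verteilung auftreten, erfüllen eine Additions- und eine Austauschregel. Jede Folge kompakter Teilmengen des $R^d$, die beiden Regeln genügt, wird durch eine Verteilung auf $R^{d+1}$ realisiert, im Fall endlicher Mengen bereits auf $R^d$.

## Résumé

Les ensembles des constantes qui sont sommes de $n$ variables aléatoires de même loi vérifient une règle d'addition et une règle d'échange. Toute suite de compacts de $R^d$ vérifiant ces deux règles est réalisée par une loi sur $R^{d+1}$, et par une loi sur $R^d$ si tous ces ensembles sont finis.
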